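# Minimal Frames via a Membership Test for Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of proving that a frame is minimal. The main theorem of Lin, Helwig, Gui and Ji (2024) states that every canonical form yields a minimal frame. Their proof uses two auxiliary results on stabilizers and an argument by contradiction. Here, we prove the theorem for every group action from one equivalence: $g$ belongs to a frame at $x$ exactly when the identity belongs to it at $g^{-1}\cdot x$. The same equivalence shortens their proofs for the orthogonal and Lorentz groups and for point clouds. In particular, their case distinctions on rank disappear.

## 1. Introduction

Frame averaging makes an arbitrary model equivariant by averaging it over an input-dependent subset of a group, called a frame (Puny et al., 2022). Smaller frames need fewer model evaluations, so it is natural to ask when a frame cannot be reduced. Lin et al. (2024, Theorem 3.2) showed that a suitable coset of the stabilizer of a canonical form is always minimal in this sense. Their results for particular groups are built on this theorem.

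We give a direct proof. Equivariance of a frame $\mathcal F$ means that

$$
g\in\mathcal F(x)\iff e\in g^{-1}\mathcal F(x)=\mathcal F(g^{-1}\cdot x). \tag{1}
$$

For every $g$ in the coset of Lin et al., the point $g^{-1}\cdot x$ is the same, namely the canonical form of $x$. A frame therefore contains all of that coset or none of it, which gives minimality. The complete proof is in Appendix A.1. Sections 4 and 5 apply the same idea to the longer minimality proofs of Lin et al.

## 2. Background

Throughout, $G$ is a group with identity $e$, acting on the left on a set $\mathcal S$. We write $\mathrm{Orb}_G(x)$ and $\mathrm{Stab}_G(x)$ for the orbit and stabilizer of $x$. We assume no finiteness, topology or freeness.

### 2.1. Frames

**Definition 2.1 (Frame).** A *frame* assigns to each $x\in\mathcal S$ a nonempty set $\mathcal F(x)\subseteq G$ such that $\mathcal F(g\cdot x)=g\mathcal F(x)$ for all $g\in G$.

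For a function $\Phi$ with values in a representation of $G$, the *frame average* $\langle\Phi\rangle_{\mathcal F}(x)$ is the mean of $g\cdot\Phi(g^{-1}\cdot x)$ over $g\in\mathcal F(x)$. When a representation is present, Lin et al. also ask that each element of $\mathcal F(x)$ have finite operator norm. This is automatic for a representation by bounded operators, and it plays no role in their theorem on $G$-sets.

**Definition 2.2 (Minimal Frame).** A frame $\mathcal F$ is *minimal at $x$* if no frame $\mathcal F'$ satisfies $\mathcal F'(x)\subsetneq\mathcal F(x)$. It is *minimal* if it is minimal at every point.

A frame restricts to any $G$-stable subset, and a frame on such a subset extends to $\mathcal S$ by taking the value $G$ elsewhere. Minimality at $x$ thus has the same meaning on every $G$-stable domain containing $x$.

### 2.2. Canonical Forms

**Definition 2.3 (Canonical Form).** A *canonicalization* is a map $c:\mathcal S\to\mathcal S$ with $c(x)\in\mathrm{Orb}_G(x)$ and $c(g\cdot x)=c(x)$ for all $g$ and $x$. The point $c(x)$ is the *canonical form* of $x$.

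## 3. Methods

Section 3.1 states the main theorem. Section 3.2 turns its proof into a test for minimality, and Section 3.3 applies the test to induced $G$-sets. Section 3.4 compares the proof with earlier ones.

### 3.1. Minimality of the Canonical Frame

The following result, proven in Appendix A.1, contains Theorem 3.2 of Lin et al.

**Theorem 3.1.** *Let $c$ be a canonicalization. For each $x\in\mathcal S$, choose $h\in G$ with $c(x)=h^{-1}\cdot x$, and set*
$$
\mathcal F_c(x)=h\,\mathrm{Stab}_G(c(x)).
$$
*Then $\mathcal F_c$ is independent of these choices and is a minimal frame.*

### 3.2. A Test for Minimality

The minimality argument uses just one property of $\mathcal F_c$, and that property is also necessary. The next two results are proven in Appendix A.2.

**Theorem 3.2.** *A frame $\mathcal F$ is minimal at $x$ if and only if $g^{-1}\cdot x$ is the same point for all $g\in\mathcal F(x)$. Every minimal frame equals $\mathcal F_c$, where $c(x)$ is this common point.*

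**Corollary 3.3.** *If $\hat{\mathcal F}$ is a minimal frame and $\mathcal F$ is any frame, then $\mathcal F(x)$ contains a right translate of $\hat{\mathcal F}(x)$. Hence $\mu(\hat{\mathcal F}(x))\le\mu(\mathcal F(x))$ for every right-invariant measure $\mu$ on $G$ for which both sets are measurable.*

The corollary recovers Theorem D.5 of Lin et al., which assumes a $\sigma$-finite measure that is invariant on both sides.

### 3.3. Minimality on Induced $G$-Sets

Let $\phi:\mathcal S\to\mathcal S_\phi$ be equivariant, and let $\mathcal F_\phi$ be a frame on $\mathcal S_\phi$. Then $\mathcal F_\phi\circ\phi$ is a frame, being a composition of equivariant maps. As shown in Appendix A.3, it inherits minimality wherever $\phi$ can be undone.

**Theorem 3.4.** *Let $\mathcal F_\phi$ be minimal and fix $x\in\mathcal S$. If some equivariant map $\psi:\mathrm{Orb}_G(\phi(x))\to\mathcal S$ satisfies $\psi(\phi(x))=x$, then $\mathcal F_\phi\circ\phi$ is minimal at $x$.*

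### 3.4. Simplicity compared to Lin et al. (2024) and Puny et al. (2022)

Lin et al. first prove the conjugation formula for stabilizers (their Theorem B.1). They use it to show that every frame contains a stabilizer at some point of each orbit (their Lemma 3.1). They then assume that a smaller frame exists, apply the lemma to obtain a second base point, and conjugate again to reach a contradiction.

The shortest other route we know starts from Theorem 3 of Puny et al., which partitions every frame value $\mathcal F(x)$ into right cosets of $\mathrm{Stab}_G(x)$. The conjugation formula rewrites the left coset $h\,\mathrm{Stab}_G(c(x))$ as the single right coset $\mathrm{Stab}_G(x)\,h$, and minimality follows.

Our proof needs neither the coset partition nor the conjugation formula. The stabilizer appears only when the statement is unpacked, and the sole fact used about a competing frame is (1). The saving is modest against the second route and substantial against the published proof.

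## 4. Linear Algebraic Group

Let $\eta$ be a diagonal $d\times d$ matrix with diagonal entries $\pm1$, and put $\langle u,v\rangle=u^T\eta v$. A vector $v$ is *null* if $\langle v,v\rangle=0$. The group
$$
G_\eta(d)=\{O\in\mathbb R^{d\times d}\mid O^T\eta O=\eta\}
$$
acts on $\mathbb R^{d\times n}$ by left multiplication. Special cases are $\mathrm O(d)$ and the Lorentz group $\mathrm O(1,d-1)$.

### 4.1. The Generalized QR Frame

We recall the construction of Lin et al. Given $P\in\mathbb R^{d\times n}$, scan its columns from left to right. Keep a column if it is non-null and lies outside the span of those already kept. Let $\phi(P)=[v_1,\dots,v_r]$ be the result. Both tests are unchanged by $G_\eta(d)$, so $\phi$ is equivariant.

Next, apply the Gram–Schmidt process:
$$
u_j=v_j-\sum_{i<j}\varepsilon_i\langle q_i,v_j\rangle q_i,\qquad
\varepsilon_j=\operatorname{sign}\langle u_j,u_j\rangle,\qquad
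q_j=\frac{\varepsilon_j u_j}{\sqrt{|\langle u_j,u_j\rangle|}}.
$$
As in Algorithm 1 of Lin et al., the decomposition is defined when no $u_j$ is null.

Place the $q_j$ in distinct columns $\pi(j)$ with $\eta_{\pi(j)\pi(j)}=\varepsilon_j$, using a fixed rule that depends only on the signs. Fill the other columns to obtain $\hat Q\in G_\eta(d)$. This is possible because the span of the $q_j$ is nondegenerate, so they extend to an orthonormal basis. By Sylvester's law of inertia, every such basis has the same numbers of positive and negative vectors as the standard one.

Set $\hat R=\hat Q^{-1}\phi(P)$. With $e_1,\dots,e_d$ the standard basis, the $j$-th column of $\hat R$ is
$$
\sum_{i\le j}\varepsilon_i\langle q_i,v_j\rangle\, e_{\pi(i)}. \tag{2}
$$
Replacing every $v_j$ by $Ov_j$, with $O\in G_\eta(d)$, replaces $u_j,q_j$ by $Ou_j,Oq_j$ and preserves all inner products. The domain of the decomposition is therefore stable, and $\pi$ and $\hat R$ are invariant. Thus $\hat R$ is a canonical form of $\phi(P)$, and Theorem 3.1 gives the minimal frame
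$$
\hat{\mathcal F}_\phi(\phi(P))=\{Q\in G_\eta(d)\mid Q\hat R=\phi(P)\}.
$$

### 4.2. Minimality and the Closed Form

The following result, proven in Appendix A.4, contains Theorem 4.1 of Lin et al. Its proof uses nothing about how the minimal frame was computed.

**Theorem 4.1.** *Let $\mathcal F_\phi$ be any minimal frame whose domain contains $\phi(P)$, for instance $\hat{\mathcal F}_\phi$. If $P$ has no null column, then $\mathcal F_\phi\circ\phi$ is minimal at $P$.*

To evaluate the frame average, let $E$ be the diagonal matrix with ones at positions $\pi(1),\dots,\pi(r)$ and zeros elsewhere. Put $J=2E-I$ and $Q_0=\hat QE$. Thus $Q_0$ retains $r$ columns of $\hat Q$ and has zeros in the others. The next result, proven in Appendix A.5, contains Theorem 4.2 of Lin et al.

**Theorem 4.2.** *Suppose that $P$ has no null column and that $\phi(P)=\hat Q\hat R$ as above. Let $\mathcal F=\hat{\mathcal F}_\phi\circ\phi$. For an arbitrary $\Phi:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$, write $f(Q)=Q\,\Phi(Q^{-1}P)$. Then $Q\mapsto QJ$ is an involution of $\mathcal F(P)$, and*
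$$
\tfrac12\bigl(f(Q)+f(QJ)\bigr)=Q_0\,\Phi(\hat Q^{-1}P)\qquad\text{for all }Q\in\mathcal F(P). \tag{3}
$$
*The right-hand side is equivariant in $P$. It equals $\langle\Phi\rangle_{\mathcal F}(P)$ whenever the uniform probability measure on $\mathcal F(P)$ exists.*

## 5. Permutation Group

Identify $\mathrm S_n$ with the permutation matrices. It acts on symmetric matrices by $S\cdot A=SAS^T$, and $\mathrm S_n\times G_\eta(d)$ acts on point clouds by $(S,O)\cdot P=OPS^T$.

Let $\mathcal F_1$ be a minimal $\mathrm S_n$-frame on symmetric matrices, such as the one that Theorem 3.1 produces from a canonical graph labeling. Let $\mathcal F_2$ be a minimal $G_\eta(d)$-frame on a stable subset of $\mathbb R^{d\times n}$, such as the one in Theorem 4.1. The following result is proven in Appendix A.6.

**Theorem 5.1.** *On the set of $P$ for which it is defined, the assignment*
$$
\mathcal F(P)=\{(S,O)\mid S\in\mathcal F_1(P^T\eta P),\ O\in\mathcal F_2(PS)\}
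$$
*is an $\mathrm S_n\times G_\eta(d)$-frame. It is minimal at every $P$ of rank $d$.*

This is Theorem G.2 of Lin et al., written with left actions. Their assumption that the columns are distinct is not needed.

## 6. Related Work

The statements of Theorems 3.1, 4.1, 4.2 and 5.1 and of Corollary 3.3 are due to Lin et al. (2024), apart from the small extensions indicated. Formula (4) below is their Lemma B.1. They derive it using the main theorem, whereas we check it from the definition and use it to prove that theorem. The idea of pairing opposite signs in Theorem 4.2 is also theirs.

The closest precursor of our argument is the coset partition of Puny et al. (2022). Their cosets are the fibers of $g\mapsto g^{-1}\cdot x$, so their theorem and (1) express the same underlying fact. Our simplification is to work with the fibers directly.

Ma et al. (2024, Theorem 3.1) match frames with set-valued canonicalizations $\mathcal C$ and obtain $|\mathcal F(x)|=|\mathrm{Stab}_G(x)|\,|\mathcal C(x)|$. This count implies minimality when stabilizers are finite, but cardinalities cannot exclude a proper inclusion of infinite sets. Theorem 3.2 is the single-valued case of their correspondence, phrased through inclusion. Shumaylov et al. (2024) extend the correspondence to weighted frames for non-compact groups.

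For free actions, describing a frame by the points where it equals the identity is the cross-section idea from the theory of moving frames (Fels and Olver, 1999). It also appears in Kammar and Pretnar (2026, Propositions 2.20 and 2.22). In probability, the set (4) supports the inversion kernel (see Chiu and Bloem-Reddy, 2023), for which Lawrence et al. (2025) prove a minimal-entropy property.

Finally, the fact used in Appendix A.6, that a spanning family is determined up to isometry by its Gram matrix, is classical. We include its proof. Villar et al. (2021) discuss the role of such invariants in equivariant learning.

## 7. Limitations

Theorem 3.1 takes a canonicalization as given and says nothing about its cost or continuity. Continuous canonicalizations often do not exist (Dym et al., 2024).

Section 4 makes explicit two conditions that are implicit in the original statements. First, the QR decomposition must exist, and non-null columns do not guarantee this. For $\eta=\operatorname{diag}(1,-1,-1)$, the non-null columns $(0,1,0)^T$ and $(1,1,1)^T$ give the null vector $u_2=(1,0,1)^T$. Theorem 4.1 still applies there to any minimal frame obtained by other means.

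Second, the uniform probability measure over which Lin et al. integrate need not exist. For the same $\eta$ and $P=e_3$, the stabilizer is the non-compact group $\mathrm O(1,1)$. Identity (3) and the equivariance of the closed form remain valid in that case.

## 8. Conclusion

Whether $g$ lies in a frame at $x$ depends only on the point $g^{-1}\cdot x$. This observation proves the minimal frame theorem for all group actions. It also reduces the minimality of a concrete frame to checking that all its elements produce the same transformed input.

## A. Mathematical Proofs

### A.1. Proof of Theorem 3.1

**Theorem 3.1.** *Let $c$ be a canonicalization. For each $x\in\mathcal S$, choose $h\in G$ with $c(x)=h^{-1}\cdot x$, and set $\mathcal F_c(x)=h\,\mathrm{Stab}_G(c(x))$. Then $\mathcal F_c$ is independent of these choices and is a minimal frame.*

*Proof.* The element $h^{-1}g$ fixes $c(x)$ exactly when $g\cdot c(x)=h\cdot c(x)=x$. Hence
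$$
\mathcal F_c(x)=\{g\in G\mid g^{-1}\cdot x=c(x)\}. \tag{4}
$$
This set contains $h$ and does not depend on it. For $k\in G$, replacing $(g,x)$ by $(kg,k\cdot x)$ changes neither $g^{-1}\cdot x$ nor $c(x)$. So $\mathcal F_c(k\cdot x)=k\mathcal F_c(x)$, and $\mathcal F_c$ is a frame.

Let $\mathcal F$ be a frame with $\mathcal F(x)\subseteq\mathcal F_c(x)$. For every $g\in\mathcal F_c(x)$,
$$
g\in\mathcal F(x)\iff e\in g^{-1}\mathcal F(x)=\mathcal F(c(x)).
$$
The condition $e\in\mathcal F(c(x))$ does not involve $g$. The left side holds for some $g\in\mathcal F_c(x)$ because $\mathcal F(x)\neq\emptyset$, so it holds for all of them. Thus $\mathcal F(x)=\mathcal F_c(x)$. ∎

### A.2. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Suppose that $g^{-1}\cdot x=y$ for all $g\in\mathcal F(x)$, and let $\mathcal F'$ be a frame with $\mathcal F'(x)\subseteq\mathcal F(x)$. Applying (1) to one element of $\mathcal F'(x)$ gives $e\in\mathcal F'(y)$. By (1) again, every $g\in\mathcal F(x)$ lies in $\mathcal F'(x)$. So $\mathcal F$ is minimal at $x$.

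Conversely, let $\mathcal F$ be minimal at $x$. Pick $a\in\mathcal F(x)$ and set $y=a^{-1}\cdot x$, so that $e\in\mathcal F(y)$. As in Appendix A.1, the formula $\mathcal F'(z)=\{g\mid g^{-1}\cdot z=y\}$ defines a frame on $\mathrm{Orb}_G(x)$. By (1), $\mathcal F'(x)\subseteq\mathcal F(x)$, and minimality forces equality. Hence $g^{-1}\cdot x=y$ for all $g\in\mathcal F(x)$.

Finally, let $\mathcal F$ be minimal, and let $c(x)\in\mathrm{Orb}_G(x)$ be the common point. If $g\in\mathcal F(x)$, then $kg\in\mathcal F(k\cdot x)$, so $c(k\cdot x)=(kg)^{-1}k\cdot x=c(x)$. Thus $c$ is a canonicalization. Formula (4) gives $\mathcal F(x)\subseteq\mathcal F_c(x)$, and Theorem 3.1 gives equality. ∎

*Proof of Corollary 3.3.* Pick $a\in\hat{\mathcal F}(x)$ and $b\in\mathcal F(x)$. For $g\in\hat{\mathcal F}(x)$, Theorem 3.2 gives $g^{-1}\cdot x=a^{-1}\cdot x$, and therefore $(ga^{-1}b)^{-1}\cdot x=b^{-1}\cdot x$. By (1), $ga^{-1}b\in\mathcal F(x)$. Hence $\hat{\mathcal F}(x)\,a^{-1}b\subseteq\mathcal F(x)$, and the inequality follows by right invariance. ∎

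### A.3. Proof of Theorem 3.4

*Proof.* By Theorem 3.2, $g^{-1}\cdot\phi(x)$ is constant for $g\in\mathcal F_\phi(\phi(x))$. Hence so is $g^{-1}\cdot x=\psi(g^{-1}\cdot\phi(x))$. Apply Theorem 3.2 again. ∎

### A.4. Proof of Theorem 4.1

*Proof.* Since no column is null, every discarded column is a linear combination of the kept ones. Thus $P=\phi(P)C$ for some matrix $C$. The map $\psi(A)=AC$ commutes with left multiplication, so Theorem 3.4 applies. ∎

### A.5. Proof of Theorem 4.2

*Proof.* The matrix $\hat R$ has rank $r$, and by (2) it vanishes outside rows $\pi(1),\dots,\pi(r)$. It therefore has the same column space as $E$. So $Q\hat R=\hat Q\hat R$ is equivalent to $QE=\hat QE$, which gives
$$
\mathcal F(P)=\{Q\in G_\eta(d)\mid QE=Q_0\}.
$$
The matrix $J$ is diagonal with entries $\pm1$, so $J\in G_\eta(d)$ and $J^2=I$. Since $JE=E$, the map $Q\mapsto QJ$ is an involution of $\mathcal F(P)$.

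By Theorems 4.1 and 3.2, $Q^{-1}P=\hat Q^{-1}P$ for all $Q\in\mathcal F(P)$. Hence $f(Q)=Q\,\Phi(\hat Q^{-1}P)$ on $\mathcal F(P)$, and (3) follows from
$$
\tfrac12(Q+QJ)=QE=Q_0.
$$

The right-hand side of (3) equals $QE\,\Phi(Q^{-1}P)$ for any $Q\in\mathcal F(P)$. At $OP$, the matrix $E$ is unchanged and we may use $OQ\in\mathcal F(OP)$. The value is then multiplied by $O$, which proves equivariance.

The uniform probability measure on $\mathcal F(P)=\hat Q\,\mathrm{Stab}_{G_\eta(d)}(\hat R)$ is the translate of the Haar probability measure of the stabilizer. A locally compact group has a Haar probability measure exactly when it is compact, and that measure is invariant on both sides. In this case $f$ is integrable, being the restriction of a linear map to a compact set. The measure is preserved by $Q\mapsto QJ$ because $J\hat R=\hat R$. Integrating (3) gives $\langle\Phi\rangle_{\mathcal F}(P)=Q_0\,\Phi(\hat Q^{-1}P)$. ∎

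### A.6. Proof of Theorem 5.1

*Proof.* Let $P'=VPT^T$ with $(T,V)\in\mathrm S_n\times G_\eta(d)$. Then
$$
\mathcal F_1(P'^T\eta P')=T\mathcal F_1(P^T\eta P),\qquad
\mathcal F_2(P'TS)=V\mathcal F_2(PS).
$$
So the domain is stable and $\mathcal F(P')=(T,V)\mathcal F(P)$. The values are nonempty, so $\mathcal F$ is a frame.

Now let $P$ have rank $d$, and take $(S,O),(S',O')\in\mathcal F(P)$. Put $A=PS$ and $B=PS'$. By Theorem 3.2, it suffices to show that $O^{-1}A=O'^{-1}B$.

Theorem 3.2 applied to $\mathcal F_1$ gives $A^T\eta A=B^T\eta B$. Choose $C$ with $AC=I_d$, and set $U=BC$. Then
$$
U^T\eta B=C^TB^T\eta B=C^TA^T\eta A=\eta A.
$$
Multiplying on the right by $C$ gives $U^T\eta U=\eta$. Therefore $U\in G_\eta(d)$, and $U^{-1}B=\eta U^T\eta B=A$.

Thus $A$ and $B$ lie in one $G_\eta(d)$-orbit. By Theorem 3.2 applied to $\mathcal F_2$, both $O^{-1}A$ and $O'^{-1}B$ equal the canonical form of that orbit. ∎
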